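# Hypervolume Maximization under a Norm Budget: Sharp Worst-Case Rates for Pareto Set Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume-based Pareto set learning trains a network on $N$ random preferences. Zhang et al. (NeurIPS 2023) bound its generalization error by $O(N^{-1/2})$ for a fixed norm budget $\kappa$, and argue that its approximation error is small. This paper determines how the two errors trade off, for Lipschitz objectives on a ball and a reference point with a fixed margin.

For two objectives and any fixed number $n\ge3$ of variables, we find the worst-case total error of empirical maximizers at every budget, up to logarithms. At the best budget it is $N^{-1}$ for convex objectives, $N^{-2/3}$ for quasi-convex objectives, and $N^{-6/13}$ in general. So the total error does not inherit the rate $N^{-1/2}$. For $\kappa\le N^2$, the last lower bound holds under every tie-breaking rule.

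For $m$ objectives and unrestricted decision dimension, we show that the worst-case approximation errors of the three classes are $\kappa^{-4/(m+2)}$, $\kappa^{-2/(m+2)}$ and, up to logarithms, $\kappa^{-2/(m+4)}$. The lower bounds hold for ReLU networks of any depth and width. When $m\ge3$, the third upper bound measures the budget by the path norm.

## 1 Introduction

A multiobjective problem usually has a continuum of optimal trade-offs. Pareto set learning (PSL) [2, 3] represents them by one network that maps a preference to a solution. Zhang, Lin, Xue, Chen and Zhang [1] train this network by maximizing a surrogate hypervolume, called PSL-HV1. They split the gap to the hypervolume of the Pareto front into generalization, optimization and approximation errors. Their Theorem 1 bounds the generalization error by a quantity of order $\kappa/\sqrt N$, where $\kappa$ bounds the product of the Frobenius norms of the layers.

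This analysis leaves three questions. First, the approximation error is handled by universal approximation, which requires $\kappa\to\infty$ and so works against the generalization bound. How large must $\kappa$ be? Second, what rate is left when both errors are counted? Third, Proposition 3 of [1] singles out convex and quasi-convex objectives for optimization purposes. Are they also easier to learn?

Our contributions are as follows.

1. We determine the exponent of the worst-case approximation error for every number of objectives, with unrestricted decision dimension (Theorem 1). Convex, quasi-convex and general objectives have three different exponents. For general objectives and $m\ge3$, the exponents match under the path norm.
2. For two objectives, we determine the worst-case total error at every budget, up to logarithms (Theorem 2 and Table 1).
3. For every $m\ge2$, we show that no budget guarantees total error $O(N^{-1/2})$ for all empirical maximizers and all Lipschitz problems with $m+1$ variables (Theorem 2 and Corollary 1).

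**Table 1.** Worst-case rates for two objectives, up to logarithms. The last column adds the bound $\kappa/\sqrt N$ of [1] to the approximation error and optimizes over $\kappa$.

| Objectives | Approximation error | Best budget | Total error | Obtainable from [1] |
|---|---|---|---|---|
| Convex | $\kappa^{-1}$ | $N$ | $N^{-1}$ | $N^{-1/4}$ |
| Quasi-convex | $\kappa^{-1/2}$ | $N^{4/3}$ | $N^{-2/3}$ | $N^{-1/6}$ |
| Lipschitz | $\kappa^{-1/3}$ | $N^{18/13}$ | $N^{-6/13}$ | $N^{-1/8}$ |

## 2 Related works

**Guarantees for Pareto set learning.** The surrogate in [1] rests on the polar formula for hypervolume [4, 5]. Súkeník and Lampert [6] and Wegel et al. [7] study errors caused by estimating the objectives from data. Here, as in [1], the objectives are known and only the preferences are sampled. We know of no earlier sharp trade-off between norm, sample size and hypervolume gap.

**Norm-constrained networks.** Approximation of scalar Hölder functions under a norm budget is studied in [8, 9]. For one hidden layer and $d$ inputs, the rate is governed by the index $(d+3)/2$. Maiale [10] shows that a second hidden layer improves that rate when $d\ge2$. The same index governs our convex and quasi-convex rates, but there no depth improves it.

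Two of our tools are adapted from this literature. The scalar content of Lemma 2 is the depth saturation theorem of Nakhleh and Nowak [11]. Lemma 4 is a vector-valued form of the Radon transform estimate of Mao, Siegel and Xu [12]. We prove both in the form we need. We also use the ideas of sparse grids [13] and adaptive dyadic partitions [14].

## 3 Background

**Problems.** Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^n$. We minimize $f:\mathcal X\to\mathbb R^m$ with reference point $r$, and write $g=r-f$. The class $\mathsf{Lip}$ consists of the problems in which every $g_i$ is 1-Lipschitz with values in $[1,3]$. These are the Lipschitz and margin conditions of [1, Theorem 1], with fixed constants and imposed on all of $\mathcal X$. The subclasses $\mathsf{Cvx}\subset\mathsf{Qcx}$ have convex and quasi-convex $f_i$, respectively.

**The hypervolume gap.** Put $d=m-1$ and $\Theta=[0,\pi/2]^d$. Let $\lambda(\theta)$ be the unit vector with polar angles $\theta$, and define
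$$\rho(x,\theta)=\min_i\frac{g_i(x)}{\lambda_i(\theta)},\qquad \rho_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\rho(x,\theta),\qquad \Delta(x,\theta)=\rho_{\mathcal X}(\theta)-\rho(x,\theta).$$
With $c_m$ the volume of the positive part of the unit ball of $\mathbb R^m$, the gap of a model $x_\beta:\Theta\to\mathcal X$ is
$$G(\beta)=c_m\,\mathbb E_\theta\big[\rho_{\mathcal X}(\theta)^m-\rho(x_\beta(\theta),\theta)^m\big].$$
When $\lambda(\theta)$ is uniform on the positive sphere, this is the total error $\mathcal H_r(\mathcal T)-\overline{\mathcal H}_r(\beta)$ of [1, Eq. (9)]. The paper [1] samples $\theta$ uniformly, which gives the same law only for $m=2$. Our results hold under either law.

Constants in $\lesssim$ and $\asymp$ depend only on $m$ unless stated otherwise. Since $1\le\rho\le3\sqrt m$, we have $G(\beta)\asymp\mathbb E\,\Delta(x_\beta(\theta),\theta)$. The same comparison holds for the empirical gap $\widehat G$ on $N$ independent samples.

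**Models.** Let $x_\beta(\theta)=W_L\sigma(\cdots\sigma(W_1(\theta,1)))$, where $\sigma$ is the ReLU and the depth $L\ge2$ and the widths are arbitrary. Put $\|\beta\|_F=\prod_l\|W_l\|_F$.

Let $p^{(1)}$ be the vector of Euclidean row norms of $W_1$. Let $p^{(l)}=|W_l|p^{(l-1)}$, with entrywise absolute values. The path norm is
$$\|\beta\|_P=\sum_j\|W_Le_j\|\,p_j^{(L-1)}\le\|\beta\|_F .$$
Let $\mathcal M_F(\kappa)\subset\mathcal M_P(\kappa)$ be the sets of networks with $x_\beta(\Theta)\subset\mathcal X$ and respective norm at most $\kappa$. The constraint $\|W_l\|_F\le B_w$ of [1] corresponds to $\kappa=B_w^L$. For $L=2$, rescaling the hidden units makes the two norms equal.

## 4 The Approximation Error of Pareto Set Learning

### 4.1 Three Classes of Objectives

For a class $\mathsf C$, let
$$A_F(\mathsf C,\kappa)=\sup_n\ \sup_{f\in\mathsf C}\ \inf_{\beta\in\mathcal M_F(\kappa)}G(\beta),$$
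and define $A_P\le A_F$ in the same way.

**Theorem 1** (Approximation error). *Let $m\ge2$ and $\kappa\ge2$.*

①: $A_F(\mathsf{Cvx},\kappa)\asymp A_P(\mathsf{Cvx},\kappa)\asymp\kappa^{-4/(m+2)}$.

②: $A_F(\mathsf{Qcx},\kappa)\asymp A_P(\mathsf{Qcx},\kappa)\asymp\kappa^{-2/(m+2)}$.

③: *We have*
$$\kappa^{-2/(m+4)}\lesssim A_P(\mathsf{Lip},\kappa)\lesssim\kappa^{-2/(m+4)}(\log\kappa)^{2(m-2)},\qquad A_F(\mathsf{Lip},\kappa)\lesssim\kappa^{-2/(m+5)}.$$
*For $m=2$, both quantities are of order $\kappa^{-1/3}$.*

④: *For $m=2$, all these lower bounds hold with $n=3$. For every $m$, the lower bound $\kappa^{-1/3}$ on $\mathsf{Lip}$ holds with $n=m+1$.*

The proof is in Appendix A. The upper bounds in ① and ② use only one hidden layer.

**Remark 1** (Surrogate and true hypervolume). The difference between ② and ③ is caused by the surrogate. For every Lipschitz problem, some network in $\mathcal M_F(\kappa)$ has an image whose *true* hypervolume is within $O(\kappa^{-2/(m+2)})$ of the optimum (Appendix A.2). The surrogate also charges for the poor solutions that a continuous model passes through between good ones.

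### 4.2 Pareto Models along Line Segments

The function $\gamma(u)=\min_x\max_i|u_i|/g_i(x)$ satisfies $\rho_{\mathcal X}=1/(\gamma\circ\lambda)$, and this extends $\rho_{\mathcal X}$ to $\mathbb R^d$. Put $y(\theta)=\rho_{\mathcal X}(\theta)\lambda(\theta)$. Let $x^*(\theta)$ be a Borel choice of minimizer for $u=\lambda(\theta)$, so that $g(x^*(\theta))\succeq y(\theta)$ coordinatewise.

**Lemma 1.** ①: *$y$ and $\Delta$ are $O(1)$-Lipschitz.* ②: *For $\theta\in\Theta$, $g(x)\succeq y(\theta)-\Delta(x,\theta)\mathbf 1$. Conversely, $g(x)\succeq y(\theta)-e\mathbf 1$ with $e\ge0$ implies $\Delta(x,\theta)\le3\sqrt m\,e$.* ③: *For a convex problem and $\|s\|\le1$,*
$$\int_\Theta\|y(\theta+s)+y(\theta-s)-2y(\theta)\|\,d\theta\lesssim\|s\|^2 .$$

*Proof.* ①: Both $1/\rho=\max_i\lambda_i/g_i$ and $\gamma\circ\lambda$ are Lipschitz and take values in $[1/(3\sqrt m),1]$.

②: The first claim follows from $g(x)\succeq\rho(x,\theta)\lambda(\theta)$. For the second, an index attaining the minimum in $\rho$ satisfies $\lambda_i\Delta\le e$ and $\lambda_i=g_i/\rho\ge1/(3\sqrt m)$.

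③: The set $\{u:|u|\preceq g(x)\text{ for some }x\}$ is convex, so its gauge $\gamma$ is a norm. Thus $\gamma\circ\lambda$ is a maximum of functions $\langle v,\lambda(\theta)\rangle$ with $\|v\|\le1$, and it becomes convex after adding $C\|\theta\|^2$. Its derivative along a segment of bounded length therefore has variation $O(1)$. The same holds for $y=\lambda/(\gamma\circ\lambda)$. Now integrate along lines parallel to $s$. □

For a continuous piecewise linear function $z$ on an interval, let $V(z)$ be the total variation of $z'$, extended by zero outside the interval. Segments are parametrized by arc length.

**Lemma 2.** *On every segment $I\subset\Theta$, $V(x_\beta|_I)\le2\|\beta\|_P$. If $\mathcal C$ is a set of output coordinates and each $c\in\mathcal C$ has its own segment $I_c$, then*
$$\sum_{c\in\mathcal C}V\big((x_\beta)_c|_{I_c}\big)\le2\sqrt{|\mathcal C|}\,\|\beta\|_P .$$

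*Proof.* We first show $V(\sigma\circ z)\le V(z)$. The ReLU replaces the slopes on each maximal interval where $z\le0$ by zero. The slope $s_-$ just before that interval is at most $0$, and the slope $s_+$ just after it is at least $0$, where slopes outside the domain count as $0$. The new variation across the interval is $s_+-s_-$, which is at most the old one.

By induction, unit $j$ of layer $l$ has $V\le2p^{(l)}_j$ on every segment. The first claim follows by the triangle inequality. For the second, also use $\sum_{c\in\mathcal C}|(W_L)_{cj}|\le\sqrt{|\mathcal C|}\,\|W_Le_j\|$. □

We say that $z$ makes $J$ *upcrossings* of $[a,b]$, where $a<b$, if there are points $s_1<s_1'<\dots<s_J<s_J'$ with $z(s_j)\le a$ and $z(s_j')\ge b$.

**Lemma 3** (The cost of crossing). *If $z$ makes $J$ upcrossings of $[a,b]$, then for every bounded Borel function $\psi\ge0$,*
$$V(z)\int\psi(z(s))\,ds\ \ge\ J^2\int_a^b\psi .$$

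*Proof.* Let $v_j>0$ be the largest slope on $[s_j,s_j']$. The slope is negative somewhere between consecutive upcrossings, so $\sum_jv_j\le V(z)$. Also
$$\int_a^b\psi\le\int_{s_j}^{s_j'}\psi(z)z'\le v_j\int_{s_j}^{s_j'}\psi(z).$$
Divide by $v_j$, sum, and use $\sum_j1/v_j\ge J^2/\sum_jv_j$. □

## 5 Statistical Limits on Hypervolume Convergence

Fix either of the two norms. Call $\hat\beta\in\mathcal M(\kappa)$ an *empirical maximizer* if $\widehat G(\hat\beta)\le\inf_{\mathcal M(\kappa)}\widehat G+N^{-2}$. The tolerance guarantees existence. For problems with $n$ variables, put
$$\mathrm{Err}_n(\mathsf C,\kappa,N)=\sup_{f\in\mathsf C}\ \mathbb E\sup_{\hat\beta}G(\hat\beta).$$
This is the quantity controlled by a uniform convergence analysis such as that of [1].

**Theorem 2** (Total error). *Let $m=2$ and fix $n\ge3$. For all $\kappa,N\ge2$, the following hold in both directions, up to constants depending on $n$ and powers of $\log N$:*
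$$\begin{aligned}
\mathrm{Err}_n(\mathsf{Cvx},\kappa,N)&\approx\kappa^{-1}+\min\{1,\kappa/N^2\},\\
\mathrm{Err}_n(\mathsf{Qcx},\kappa,N)&\approx\kappa^{-1/2}+\min\{1,\kappa/N^2\},\\
\mathrm{Err}_n(\mathsf{Lip},\kappa,N)&\approx\kappa^{-1/3}+\min\{1,\kappa/N^2\}^{3/4}.
\end{aligned}$$
*The minima over $\kappa$ are therefore $N^{-1}$, $N^{-2/3}$ and $N^{-6/13}$, up to such factors.*

*Moreover, let $N$ be large and $\kappa\le N^2$. Then there is a Lipschitz problem on which, with probability at least $1/2$, every empirical maximizer has $G\gtrsim N^{-6/13}/\log^4N$.*

**Remark 2** (The exponent $3/4$). The hard problem makes the model oscillate about $\sqrt\kappa$ times through a row of thin obstacles. Small changes of speed let it cross every obstacle between two samples. The obstacles then cost nothing on the training set, while Lemma 3 shows that they cost $(\kappa/N^2)^{3/4}$ in the population. The proof is in Appendix B.

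**Corollary 1.** *For $m\ge3$,*
$$\inf_{\kappa\ge2}\mathrm{Err}_{m+1}(\mathsf{Lip},\kappa,N)\gtrsim N^{-\frac{m+2}{8(m-1)}}\ge N^{-5/16}.$$

*Proof.* Theorem 1 ④ and Proposition 2 in Appendix B.2 give the lower bound $\kappa^{-1/3}+\min\{1,\kappa N^{-(d+3)/(2d)}\}$. Minimize over $\kappa$. □

## 6 Conclusion, Limitation, and Future Work

The $N^{-1/2}$ rate of [1] concerns a fixed norm budget. Once the budget must also pay for approximation, the worst-case exponent for two objectives is $1$, $2/3$ or $6/13$, according to the class of objectives.

**Limitations and future work.** The hard problems depend on $\kappa$ and $N$, though not on the sample. For $m\ge3$, the sharp approximation bounds use a decision dimension growing polynomially with $\kappa$, and the Frobenius exponent on $\mathsf{Lip}$ is only located between $2/(m+5)$ and $2/(m+4)$. We do not claim that Corollary 1 is sharp. The lower bounds of order $\min\{1,\kappa/N^2\}$, and Corollary 1, use the worst empirical maximizer. A training rule with a favorable implicit bias could avoid them.

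## A Proof of Theorem 1

### A.1 Lower Bounds

**A grid of solutions.** Let $R=2\sqrt m$, and let $\theta^\circ$ satisfy $R\lambda(\theta^\circ)=2\cdot\mathbf 1$. Fix a closed cube $Q$ centered at $\theta^\circ$ in the interior of $\Theta$, on which $\lambda$ is bi-Lipschitz and $\|R\lambda-2\cdot\mathbf 1\|\le1/40$. Both sampling densities are bounded below on $Q$.

For a large even $K$, divide $Q$ into cubes of side $h\asymp1/K$, with vertices $\theta^k$ for $k\in\{0,\dots,K\}^d$. Put $y^k=R\lambda(\theta^k)$. For $j\ne k$, we have $\|y^k-y^j\|\gtrsim h$ and
$$\sum_i(y_i^k+y_i^j)(y_i^k-y_i^j)=0,$$
with weights $y_i^k+y_i^j\in[3,5]$. Hence, for a constant $\nu>0$,
$$j\ne k\ \Longrightarrow\ y_i^j\le y_i^k-2\nu h\ \text{ for some }i. \tag{1}$$

Write $x=(t,z)$. Here $t\in\mathbb R^m$, and $z$ has one coordinate for each *column* $(k_2,\dots,k_d)$. When $d=1$ there is a single column. Put $T(x)=2\cdot\mathbf 1+t/8$ and
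$$x^k=(t^k,z^k),\qquad t^k=8(y^k-2\cdot\mathbf 1),\qquad z^k=\tfrac14(k_1\bmod2)\,e_{(k_2,\dots,k_d)}.$$
Then $x^k\in\mathcal X$ and $T(x^k)=y^k$. Let $S$ be the set of all $x^k$, and let $P$ be its convex hull. For $k\in\{0,\dots,K-1\}^d$, put $B_k=\theta^k+[0,\eta h]^d$, where $\eta\le1/2$ is a small constant.

Set $a=2$ for $\mathsf{Cvx}$ and $a=1$ for the other two classes. In each class we construct a problem such that
$$\theta\in B_k,\quad\Delta(x,\theta)\le\eta h^a\quad\Longrightarrow\quad\|z-z^k\|\le C\eta, \tag{2}$$
with $C$ independent of $\eta$ and $K$.

**Convex objectives.** Let $D=\operatorname{dist}(x,P)$ and $g_i=T_i-D/4$. These functions are concave and 1-Lipschitz, with values in $[1,3]$.

For $\theta\in B_k$, the multilinear interpolation weights on the vertices of its cell have mean $\theta$ and total variance at most $d\eta h^2$. Apply these weights to the points $x^j$. Taylor's formula then gives $\rho_{\mathcal X}(\theta)\ge R-C\eta h^2$.

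Let $\bar x=\sum_jp_jx^j$ be the point of $P$ nearest to $x$. Since $g_i(x)\le T_i(\bar x)-D/8$,
$$\rho(x,\theta)\le\langle\lambda(\theta),g(x)\rangle\le R-\frac R2\sum_jp_j\|\lambda(\theta)-\lambda(\theta^j)\|^2-\frac D8 .$$
For $j\ne k$, the squared distance is $\gtrsim h^2$. So $\Delta\le\eta h^2$ forces $1-p_k\lesssim\eta$ and $D\lesssim\eta$. This proves (2).

**Lipschitz objectives.** Let $D=\operatorname{dist}(x,S)$ and $g_i=T_i-D/4$. Because $g(x^k)=y^k$, we have $\rho_{\mathcal X}\ge R-C\eta h$ on $B_k$. The hypothesis of (2) therefore gives
$$g(x)\succeq y^k-C\eta h\mathbf 1. \tag{3}$$
If $x^j$ is a nearest point of $S$, then $g(x)\preceq y^j-(D/8)\mathbf 1$. For small $\eta$, (1) and (3) force $j=k$ and $D\lesssim\eta h$, which proves (2). The same inequality shows that $\Delta(x,\theta)\ge D/8$ for all $x$ and $\theta$. In particular,
$$z_c\in[\tfrac1{16},\tfrac3{16}]\text{ for some column }c\quad\Longrightarrow\quad\Delta(x,\theta)\ge\tfrac1{128}. \tag{4}$$

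**Quasi-convex objectives.** Let $v$ range over $(1+\nu h\mathbb Z)\cap[1,3]$. Below we choose nonnegative convex 1-Lipschitz functions $U_{i,v}$ that vanish at every $x^j$ with $y^j_i\ge v$. With $D=\operatorname{dist}(x,P)$, put
$$g_i=\min_v\max\{v,\ T_i-U_{i,v}/8-3D/8\}.$$
Each inner maximum is a nondecreasing function of a concave function, so $g_i$ is quasi-concave. It is also 1-Lipschitz, takes values in $[1,3]$, and satisfies $g_i(x^j)=y_i^j$. Hence the hypothesis of (2) again gives (3).

Choose levels $v_i\in(y_i^k-2\nu h,\ y_i^k-\nu h]$. For small $\eta$, (3) gives $g_i(x)>v_i$. With $\bar x=\sum_jp_jx^j$ as above, it follows that
$$y_i^k-C\eta h\le g_i(x)\le T_i(\bar x)-U_{i,v_i}(\bar x)/8-D/8 .$$
Sum these inequalities with weights $\lambda_i(\theta^k)\gtrsim1$, and use $\langle\lambda(\theta^k),T(\bar x)-y^k\rangle\le0$. This gives
$$D+\|T(\bar x)-y^k\|+\sum_iU_{i,v_i}(\bar x)\lesssim\eta h. \tag{5}$$

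For $d\ge2$, append variables $u_{i,v}$ to $x$. Before forming $P$, give $x^j$ the extra coordinates $u^j_{i,v}=h\,\mathbb 1\{y_i^j<v\}$. Since $\|u^j\|^2\lesssim h$, these points stay in $\mathcal X$ for large $K$. Take $U_{i,v}=|u_{i,v}|$. By (1), $\sum_iU_{i,v_i}(\bar x)\ge h(1-p_k)$, so (5) proves (2).

For $d=1$, no extra variables are needed. By (1), distinct points $y^j$ differ by at least $2\nu h$ in both coordinates. Take
$$U_{i,v}(x)=\big(\nu h|z-z^j|-T_i(x)+y_i^j\big)_+,$$
where $j$ has the smallest $y_i^j\ge v$, and take $U_{i,v}=0$ if there is no such $j$. This function has the required zeros. For $v=v_i$ the index is $j=k$, so (5) again proves (2).

**From oscillation to norm.** Fix $\eta$ so that $C\eta\le1/16$ in (2). Suppose that $G(\beta)\le c_0h^a$ for a sufficiently small constant $c_0$.

For each column $c\in\{0,\dots,K-1\}^{d-1}$, consider the segments that cross $Q$ in direction $e_1$ and meet the boxes $B_k$ of that column. Together these segments fill a fraction $\eta^{d-1}$ of $Q$. By Fubini's theorem and Markov's inequality, at least half of the columns have such a segment $I_c$ with
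$$\int_{I_c}\Delta(x_\beta(\theta),\theta)\lesssim c_0h^a .$$

A box in which $\Delta>\eta h^a$ all along $I_c$ contributes at least $\eta^2h^{a+1}$ to this integral. For small $c_0$ there are at most $K/4$ such boxes. By (2), the output $z_c$ makes at least $K/4$ upcrossings of $[1/16,3/16]$ on $I_c$.

Lemma 3 with $\psi=1$ gives $V(z_c|_{I_c})\gtrsim K^2$. For the Lipschitz problem, take $\psi$ to be the indicator of $[1/16,3/16]$. Then (4) gives $\int_{I_c}\psi(z_c)\lesssim h$, and hence $V(z_c|_{I_c})\gtrsim K^3$.

Apply Lemma 2 to these columns, of which there are at least $K^{d-1}/2$:
$$\|\beta\|_P\gtrsim K^{(d+3)/2}\quad(\mathsf{Cvx},\ \mathsf{Qcx}),\qquad\|\beta\|_P\gtrsim K^{(d+5)/2}\quad(\mathsf{Lip}).$$
Choose the smallest admissible $K$ for which this bound exceeds $\kappa$. Then every model in $\mathcal M_P(\kappa)$ has $G>c_0h^a$. This gives the lower bounds in ①–③.

For ④, all three problems have $n=3$ when $d=1$. For general $d$, let all columns of the Lipschitz problem share one coordinate $z$. Then (2) and (4) still hold, and a single segment gives $\|\beta\|_P\gtrsim K^3$. Unused variables can be added to any of these problems. □

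### A.2 Upper Bounds with One Hidden Layer

If an $\mathcal X$-valued map is a uniform limit of networks of norm at most $\kappa$, then it is also a uniform limit of members of $\mathcal M(\kappa)$: shrink the output layers slightly. Bounded values of $\kappa$ are covered by the zero network.

**Lemma 4.** *Let $h\le1$, and let $F:\mathbb R^d\to\mathbb R^n$ be smooth and supported in a fixed ball. Suppose its partial derivatives of each order $j$, $0\le j\le d+3$, have Euclidean norm $O(h^{-j})$. Then, on any fixed cube, $F$ is a uniform limit of two-layer networks of norm $O(h^{-(d+3)/2})$. The constant does not depend on $n$.*

*Proof.* Fourier inversion in polar coordinates gives
$$F(\theta)=\int_{\mathbb S^{d-1}}F_\omega(\omega\cdot\theta)\,d\omega,\qquad F_\omega(s)=\tfrac12\int_{\mathbb R}\widehat F(t\omega)|t|^{d-1}e^{2\pi its}\,dt .$$
By Plancherel's theorem and the Cauchy–Schwarz inequality,
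$$\iint\|F_\omega''(s)\|^2\,ds\,d\omega=C\int\|\xi\|^{d+3}\|\widehat F(\xi)\|^2\,d\xi\lesssim h^{-(d+3)}.$$
Let the cube lie in the ball of radius $b_0$ about the origin. By Taylor's formula, on the cube $F$ equals an affine map plus
$$\int_{\mathbb S^{d-1}}\int_{-b_0}^{b_0}F_\omega''(b)\,\sigma(\omega\cdot\theta-b)\,db\,d\omega .$$
By Cauchy–Schwarz, the coefficients have total mass $O(h^{-(d+3)/2})$. Since $F$ is bounded, the affine map obeys the same bound on the cube, and so do its $d+1$ coefficient vectors. Represent it using $s=\sigma(s)-\sigma(-s)$, and replace the integral by Riemann sums. □

Let $\varphi_h$ be a standard even nonnegative mollifier of radius $h$. Let $F$ be $x^**\varphi_h$ times a fixed smooth cutoff equal to $1$ on $\Theta$. It is $\mathcal X$-valued on $\Theta$ and satisfies the hypotheses of Lemma 4.

For quasi-convex objectives, $F(\theta)$ is an average of points of the closed convex set $\{x:g(x)\succeq y(\theta)-Ch\mathbf 1\}$. Lemma 1 ② gives a gap of $O(h)$.

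For convex objectives, Jensen's inequality gives $g(F)\succeq y*\varphi_h$ on $\Theta$. Parts ② and ③ of Lemma 1 give a gap of $O(h^2)$. Taking $h\asymp\kappa^{-2/(d+3)}$ proves ① and ②.

For Remark 1, place disjoint smooth bumps of width comparable to $h$ on an $h$-grid of $\Theta$, with peak values $x^*(\theta^k)$. Lemma 4 applies to their sum. By Lemma 1 ① and the polar formula [4, 5], the true hypervolume of these peak values is within $O(h)$ of the optimum.

### A.3 Upper Bounds for Lipschitz Objectives

Let $K=2^J$ with $J\ge1$. Divide $\Theta$ into $K^d$ equal cubes, and let $x_k$ be an optimal solution at the center of cube $k$. On $[0,1]$, define
$$\chi_j(s)=\min\{1,(2^{j+2}\min(s,1-s)-1)_+\},\qquad\omega_j=\chi_j-\chi_{j-1}\quad(j\ge0),$$
where $\chi_{-1}=0$. Then $\omega_j\ge0$, $\sum_j\omega_j=1$ on $(0,1)$, $\int\omega_j\lesssim2^{-j}$ and $V(\omega_j)\lesssim2^j$.

Let $\omega_{j,l}$ and $\chi_{j,l}$ be the rescaled copies on the $l$-th grid interval, extended by zero. For multi-indices $\mathbf j$, write $|\mathbf j|=\sum_ij_i$, and put
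$$F(\theta)=\sum_{|\mathbf j|\le J}\ \sum_kx_k\prod_{i=1}^d\omega_{j_i,k_i}(\theta_i).$$

**The gap.** On cube $k$, $F=\chi x_k$ for a function $\chi$ with $0\le\chi\le1$. The mean of $1-\chi$ is at most $C\sum_{|\mathbf j|>J}2^{-|\mathbf j|}\lesssim J^{d-1}/K$. So $F$ is $\mathcal X$-valued, and Lemma 1 ① bounds its gap by $O(J^{d-1}/K)$.

**The path norm.** Fix $\mathbf j$. Split the $K$ indices in direction $i$ into $2^{j_i}$ equal groups, and let $\Gamma=\prod_i\Gamma_i$ be a product of such groups. For independent uniform signs $\epsilon_{i,l}$,
$$\sum_{k\in\Gamma}x_k\prod_i\omega_{j_i,k_i}(\theta_i)=\mathbb E_\epsilon\Big[a_\epsilon\prod_iq_i(\theta_i)\Big], \tag{6}$$
where
$$a_\epsilon=\sum_{k\in\Gamma}x_k\prod_i\epsilon_{i,k_i},\qquad q_i=\sum_{l\in\Gamma_i}\epsilon_{i,l}\,\omega_{j_i,l}.$$
Orthogonality gives $\mathbb E\|a_\epsilon\|\le|\Gamma|^{1/2}=K^{d/2}2^{-|\mathbf j|/2}$. Also $|q_i|\le1$ and $V(q_i)\lesssim(K2^{-j_i})(K2^{j_i})=K^2$. So each $q_i$ is a combination of first-layer units with coefficient mass $O(K^2)$.

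By Lemma 4, multiplication on $[-1,1]^d$ is a uniform limit of two-layer networks of norm $O(1)$. Hence (6) is a uniform limit of three-layer networks of path norm $O(K^{2+d/2}2^{-|\mathbf j|/2})$.

Path norms add under sums of networks. Summing over the $2^{|\mathbf j|}$ choices of $\Gamma$, and then over $\mathbf j$, gives $O(J^{d-1}K^{(d+5)/2})$. The largest $K$ allowed by the budget proves the bound on $A_P$.

**The Frobenius norm.** Use instead $F=\sum_kx_k\prod_i\chi_{J,k_i}(\theta_i)$, whose gap is $O(1/K)$. Apply (6) with a single group and with $\chi_J$ in place of each $\omega_{j_i}$.

All the $q_i$, for all signs, use the same $O(K)$ first-layer units, with coefficients $O(K^2)$. Thus $\|W_1\|_F\lesssim K^{1/2}$, and each coefficient vector has Euclidean norm $O(K^{5/2})$. After rescaling the second-layer units,
$$\|W_2\|_F\|W_3\|_F=\sum_j\|e_j^\top W_2\|\,\|W_3e_j\|\lesssim K^{5/2}K^{d/2}.$$
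The total norm is $O(K^{(d+6)/2})$, which proves the bound on $A_F$.

Finally, let $d=1$. Every continuous piecewise linear $\mathcal X$-valued map $F$ is a two-layer network of norm $O(1+V(F))$. Here $V(F)\lesssim K^3$, which gives $\kappa^{-1/3}$. □

## B Proof of Theorem 2

### B.1 Upper Bounds

Constants in this subsection may depend on $n$. We may assume that $N$ is large and $\kappa\le N^2$, since $G\lesssim1$. Rescale $\Theta$ to $[0,1]$, and let $P_N$ be the empirical measure.

**Proposition 1.** *Let $m=2$. For a suitable $\ell\asymp(\log N)/N$, put $\tau=\ell\sqrt\kappa$. With probability at least $1-N^{-2}$, every $\beta\in\mathcal M_P(\kappa)$ satisfies*
$$G(\beta)\lesssim\widehat G(\beta)+\ell+\begin{cases}\tau^2,&f\in\mathsf{Qcx},\\ \tau^{3/2}+\tau^2\log N,&f\in\mathsf{Lip}.\end{cases}$$

*Proof.* Choose a constant $\Lambda\ge\sup\Delta$ such that
$$|\Delta(x,\theta)-\Delta(\tilde x,\tilde\theta)|\le\Lambda(\|x-\tilde x\|+|\theta-\tilde\theta|).$$
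Let $1/\ell$ be a power of two. Consider the family consisting of the dyadic intervals of length $\ell$, called *blocks*, and all sets
$$\{\theta\in I:\Delta(a(\theta),\theta)>3\Lambda u\}.$$
Here $I$ is a dyadic interval of length at least $\ell$, the number $u\in[\ell,1]$ is a power of two, and $a$ is affine on $I$ with endpoint values in a fixed $(1/N)$-net of $\mathcal X$.

This family has $N^{O(n)}$ members. By the Chernoff bound, a set $A$ with $|A|\ge\ell$ has $P_N(A)<|A|/2$ with probability at most $e^{-N\ell/8}$. For a suitable $\ell\asymp(\log N)/N$, the following therefore holds for the whole family with probability at least $1-N^{-2}$:
$$|A|\ge\ell\quad\Longrightarrow\quad|A|\le2P_N(A). \tag{7}$$

Work on this event. Write $x=x_\beta$ and $\delta(\theta)=\Delta(x(\theta),\theta)$. Let $V_I$ be the variation of $x'$ in the interior of $I$. On $I$, the curve $x$ is within $|I|V_I$ of its chord. Lemma 2 and integration by parts give
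$$\int\|x'\|^2\le\sup\|x\|\cdot V(x)\le V(x)\lesssim\kappa. \tag{8}$$

**Quasi-convex objectives.** Let $\theta$ lie in a block other than the first or last. In each of the two neighboring blocks, choose a sample with the smallest value of $\delta$. Call these samples $\theta^-$ and $\theta^+$, and let $I$ be the union of the three blocks.

By quasi-convexity and Lemma 1, every point of the chord from $x(\theta^-)$ to $x(\theta^+)$ satisfies
$$g\succeq y(\theta)-\big(C\ell+\delta(\theta^-)+\delta(\theta^+)\big)\mathbf 1 .$$
Hence $\delta(\theta)\lesssim\ell+\delta(\theta^-)+\delta(\theta^+)+\ell V_I$. Integrating, and using (7) for the blocks, gives $\int\delta\lesssim P_N\delta+\ell+\kappa\ell^2$. The two end blocks contribute $O(\ell)$.

**Lipschitz objectives.** Fix a power of two $u\in[\ell,1]$. Starting from $[0,1]$, bisect an interval $I$ whenever $|I|>\ell$ and $|I|V_I>u$. Classify the final intervals as follows.

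- $I$ is *exceptional* if $|I|V_I>u$. It then has length $\ell$, and there are $O(\kappa\ell/u)$ such intervals.
- Otherwise, $I$ is *slow* if the chord of $x$ on $I$ has speed at most $u/\ell$.
- All remaining intervals are *fast*.

On a slow or fast interval, $x$ is within $2u$ of one of the maps $a$. The corresponding set $A_I$ satisfies
$$I\cap\{\delta>5\Lambda u\}\subset A_I\subset I\cap\{\delta>\Lambda u\}.$$
On a slow interval, $\|x'\|\le u/\ell+V_I\le2u/\ell$. So $\delta$ changes by at most $3\Lambda u$ over any subinterval of length $\ell$. If $\delta>8\Lambda u$ anywhere on a slow interval, it follows that $|A_I|\ge\ell$. By (7), every final interval therefore satisfies
$$|I\cap\{\delta>8\Lambda u\}|\le2P_N(I\cap\{\delta>\Lambda u\})+\ell\cdot\mathbb 1\{I\text{ is not slow}\}. \tag{9}$$

We count the fast intervals of length $s$ in two ways. Each is the root or has a parent that was bisected, so there are $O(\kappa s/u)$ of them. Each also contributes at least $su^2/\ell^2$ to the integral in (8), and there are at most $1/s$ intervals of length $s$. So there are $O(q/s)$ of them, where $q=\min\{1,\tau^2/u^2\}$.

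Summing the smaller bound over dyadic $s$ gives $O(\sqrt{\kappa q/u})$ fast intervals. Now sum (9) over $I$ and multiply by $u$:
$$u\,|\{\delta>8\Lambda u\}|\lesssim u\,P_N(\delta>\Lambda u)+\tau\min\{u,\tau^2/u\}^{1/2}+\tau^2 .$$
Finally, sum over $u$. The left sides control $\int\delta$ up to a constant factor and an additive $O(\ell)$. The three terms on the right sum to $O(P_N\delta)$, $O(\tau^{3/2})$ and $O(\tau^2\log N)$. □

Let $\beta^\circ$ be a model provided by Theorem 1. Every empirical maximizer has $\widehat G(\hat\beta)\le\widehat G(\beta^\circ)+N^{-2}$, and $\mathbb E\widehat G(\beta^\circ)=G(\beta^\circ)$. Moreover, $N^{-2}\le\ell\le\kappa^{-1}+\tau^2$ and $\tau\lesssim\log N$. Proposition 1 now gives all three upper bounds.

### B.2 A Lower Bound from Empty Cells

**Proposition 2.** *For all $m\ge2$ and $n\ge1$,*
$$\mathrm{Err}_n(\mathsf{Cvx},\kappa,N)\gtrsim\min\{1,\kappa N^{-(d+3)/(2d)}\}.$$

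*Proof.* Take $g_i(x)=2-|x_1|$ for all $i$, so that $\Delta\asymp|x_1|$. Divide $Q$ into $\lceil(2N)^{1/d}\rceil^d$ equal cubes. At least half contain no sample in their interior.

Let the first output coordinate be a sum of smooth bumps on these empty cubes, each of height $c\min\{1,\kappa N^{-(d+3)/(2d)}\}$. Let the other coordinates be zero. This map has empirical gap zero and population gap comparable to the bump height. For small $c$, Lemma 4 approximates it arbitrarily well within $\mathcal M_F(\kappa)$. A close enough approximation is an empirical maximizer. □

Together with Theorem 1 ④, this proves the lower bounds for $\mathsf{Cvx}$ and $\mathsf{Qcx}$. It also proves the lower bound for $\mathsf{Lip}$ when $\kappa\ge N^2$. When $\kappa\le N$, the term $\kappa^{-1/3}$ dominates and Theorem 1 ④ suffices. The next proposition covers the remaining range.

### B.3 A Lower Bound from Thin Obstacles

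**Proposition 3.** *Let $m=2$, let $N$ be large, and let $N\le\kappa\le N^2$. There is a Lipschitz problem with two variables on which, with probability at least $1/2$, every empirical maximizer has*
$$G\gtrsim(\kappa/N^2)^{3/4}/\log^4N .$$

*Proof.* **The sample.** Let $\ell=C(\log N)/N$. For a large constant $C$, the following holds with probability at least $1/2$: every subinterval of $\Theta$ of length $\ell$ contains a sample, and also contains a sample-free interval of length $1/N$.

To see this, use a grid of cells of length $1/N$. Each cell is empty with probability between $0.3$ and $0.7$. Multinomial counts are negatively associated [15]. So the probability that $j$ given cells are all empty is at most $0.7^j$, and likewise for all occupied. Take a union bound over the $O(N)$ runs of $\lfloor N\ell\rfloor-2$ consecutive cells. We work on this event.

**The problem.** Use $Q$ and $R$ from Appendix A.1, and set
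$$K=\Big\lfloor\frac{c\sqrt\kappa}{\log N}\Big\rfloor,\qquad h=\frac{|Q|}K,\qquad M=\lfloor(K\ell)^{-1/2}\rfloor,\qquad w=\frac1{16Nh}.$$
For a small constant $c$, we have $M\ge8$ and $\ell\le h/(8M)$. In particular, $w\le1/(8M)$.

Let $\zeta:Q\to[0,1/4]$ be the piecewise linear zigzag that takes the values $0$ and $1/4$ alternately at the $K+1$ grid points. Define the obstacles by
$$Z=\Big\{\frac{j-1/2}{4M}:1\le j\le M\Big\},\qquad\psi(z)=\big(w-\operatorname{dist}(z,Z)\big)_+ .$$
For $x=(s,z)$, let $\vartheta$ be the point of $Q$ nearest to $\pi/4+s/8$. Put
$$g(x)=R\lambda(\vartheta)-\tfrac18\Big[h\big(|z-\zeta(\vartheta)|-\tfrac1{32}\big)_++\psi(z)\Big]\mathbf 1 .$$
Since $h\zeta$ is $\frac14$-Lipschitz, this problem belongs to $\mathsf{Lip}$.

For every $\vartheta\in Q$, some feasible point makes the bracket vanish. Also, $\min_i\lambda_i(\vartheta)/\lambda_i(\theta)$ is largest when $\vartheta$ is the point $\bar\theta$ of $Q$ nearest to $\theta$. Hence $\Delta(x,\theta)=0$ whenever $\vartheta=\bar\theta$ and the bracket vanishes.

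For $\theta\in Q$, we have $1-\min_i\lambda_i(\vartheta)/\lambda_i(\theta)\gtrsim|\vartheta-\theta|$. Using again that $h\zeta$ is Lipschitz, we obtain
$$\Delta(x,\theta)\gtrsim h\big(|z-\zeta(\theta)|-\tfrac1{32}\big)_++\psi(z)\qquad(\theta\in Q). \tag{10}$$

**A model with empirical gap zero.** The zigzag meets $Z$ at $KM$ points of $Q$, equally spaced at distance $h/M$. Move each of them by at most $\ell$ to the midpoint of a sample-free interval of length $1/N$.

Let $\Phi:Q\to Q$ be the piecewise linear map that fixes the endpoints and sends each moved point back to its original position. Then
$$|\Phi-\mathrm{id}|\le\ell,\qquad\Phi'\ge\tfrac12,\qquad|\Phi'-1|\lesssim\ell M/h .$$
Consider the model $s(\theta)=8(\bar\theta-\pi/4)$, $z(\theta)=\zeta(\Phi(\bar\theta))$. It is $\mathcal X$-valued, and $|z-\zeta(\bar\theta)|\le\ell/(4h)\le1/32$.

At a sample in $Q$, the point $\Phi(\theta)$ is at distance at least $1/(4N)$ from every original crossing point. Thus $\operatorname{dist}(z,Z)\ge w$ and $\psi(z)=0$. Outside $Q$, $z\in\{0,1/4\}$, and again $\psi(z)=0$. So the empirical gap is zero.

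The product rule for variations gives
$$V(z)\lesssim K^2+K\cdot KM\cdot\frac{\ell M}h\lesssim K^2+K^3M^2\ell\lesssim K^2 .$$
For large $N$, this model is therefore a two-layer network in $\mathcal M_F(\kappa)$.

**Every empirical maximizer pays.** Any empirical maximizer now has $\widehat G\le N^{-2}$, and hence $\Delta\lesssim1/N$ at each sample. Since $Nh\gtrsim\log N$, (10) shows that its output $\hat z$ satisfies $|\hat z-\zeta|\le1/32+o(1)$ at every sample in $Q$.

Each grid point has a sample in $Q$ within distance $\ell\le h/16$. At that sample, $\zeta$ is within $1/64$ of its value at the grid point. So $\hat z$ makes at least $K/2$ upcrossings of $[1/16,3/16]$ in $Q$.

Finally, $\int_{1/16}^{3/16}\psi\gtrsim Mw^2$. Lemmas 2 and 3 and inequality (10) give
$$G(\hat\beta)\gtrsim\int_Q\psi(\hat z(\theta))\,d\theta\gtrsim\frac{K^2Mw^2}\kappa\asymp\frac{\kappa^{3/4}}{N^{3/2}\log^4N}.\qquad\square$$

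Adding unused variables extends Proposition 3 to every $n\ge2$, which completes the three estimates of Theorem 2. For its last assertion, use Theorem 1 ④ when $\kappa\le N^{18/13}$, and Proposition 3 when $N^{18/13}\le\kappa\le N^2$. □
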